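# Small Certificates of Infeasibility for *p*-Robust Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of facility locations is $p$-robust if its relative regret is at most $p$ in every scenario. When no such set exists, one would like to name a few scenarios that already conflict. We determine, up to constant factors, how much a few scenarios can reveal, assuming that demands vary by scenario while transportation costs are given by one fixed metric.

Suppose that every $k$ scenarios of a $P$-median instance have a common $p$-robust solution. If $k\le P$, the minimax regret of the whole instance can be arbitrarily large. If $k>P$, its worst-case value is $\Theta\big(1+p+p\sqrt{P/\ln k}\big)$, with no dependence on the numbers of customers, sites, or scenarios. Thus $P+1$ scenarios determine the minimax cost ratio within a factor $O(1+\sqrt{P/\ln(P+1)})$, while a constant factor can require exponentially many in $P$. For the uncapacitated fixed-charge location problem, by contrast, a constant factor needs only a number of scenarios linear in the number of facilities that the cheapest scenario can afford.

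## 1. Introduction

Facilities must usually be located before demand is known, and the choice is judged afterwards against what could have been done with hindsight. Snyder and Daskin [19] model this situation by minimizing expected cost subject to a limit $p$ on the relative regret in each scenario. They study versions of the $P$-median problem and the uncapacitated fixed-charge location problem, called the $p$-SPMP and the $p$-SUFLP. Unlike the classical problems, these models can be infeasible. Snyder and Daskin observe that a single scenario is always feasible, prove that feasibility is NP-complete for two, and propose a Lagrangian test for infeasibility.

In this paper, we ask *how many scenarios are to blame when an instance is infeasible*. A short list of conflicting scenarios tells the planner which requirements to reconsider, and it gives a lower bound on the minimax regret that can be checked on a smaller model. Equivalently, we ask how robust a solution must exist for all scenarios if every $k$ of them have a $p$-robust solution.

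If transportation costs may change arbitrarily between scenarios, nothing can be concluded (Section 3.3). We therefore assume that costs are given by one metric and that only demands are uncertain. For the $p$-SPMP, there is then no guarantee when $k\le P$. For every $k>P$, the best regret that can be guaranteed has order
$$1+p+p\sqrt{P/\ln k}.$$
The guarantee becomes finite at exactly $P+1$ scenarios, where it is already sublinear in $P$, and it improves very slowly afterwards. The square root multiplies the regret $p$ rather than the cost ratio $1+p$. In particular, if every $P+1$ scenarios share an optimal solution, then some solution is within an absolute constant factor of optimal in all scenarios.

We make three contributions. First, we prove the bound above together with matching examples, and we deduce the corresponding tight bound for the minimax cost objective. Second, we show that a few extra facilities remove the square root: if every $P+1$ scenarios are jointly feasible, then for $0<\epsilon\le1$ some $(1+\epsilon)P$ facilities attain cost ratio $O((1+p)\log(2/\epsilon)/\epsilon)$ in every scenario. Third, we show that the $p$-SUFLP, with arbitrary scenario-independent fixed costs, has constant-factor certificates of linear size. All of these are existence results. We do not give efficient algorithms for finding the certificates.

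Section 2 defines the quantity we study and reviews related work. Section 3 states the main theorem and gives the examples. Section 4 treats a selection problem that is the source of the square root, and Section 5 uses it to prove the upper bound. Section 6 considers the $p$-SUFLP, and Section 7 concludes.

## 2. Preliminaries and Literature Review

Let $S$ be a finite set of scenarios, and suppose that the optimal cost $z_s^*$ of each scenario $s$ is positive. The *regret* of a solution in scenario $s$ is its cost in that scenario divided by $z_s^*$, minus one. A solution is *$p$-robust* for a set of scenarios if its regret is at most $p$ in each of them [15,19].

**Definition 1.** *For $k\ge1$, let $p_k$ be the least $p$ such that every set of at most $k$ scenarios has a $p$-robust solution. Let $p^*=p_{|S|}$ be the minimax regret.*

Then $0=p_1\le p_2\le\dots\le p^*$, and infeasibility at level $p$ can be certified by $k$ scenarios exactly when $p<p_k$. Scenario probabilities do not affect feasibility and will not appear.

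Bounding $p^*$ in terms of $p_k$ is a question of Helly type. For convex problems in $\mathbb R^n$, the minimax value is determined by $n+1$ scenarios; see Anderson and Zachary [1]. For convex integer problems, the corresponding number is $2^n$ [7]. In our models the dimension grows with the number of sites. Goerigk and Khosravi [11] show that $k$ averages of scenarios approximate a minimax problem with nonnegative linear costs within a factor $\lceil |S|/k\rceil$. They note that their method may give no finite guarantee when actual scenarios must be kept. See also [8].

The closest precedent for our result concerns bottleneck location. The argument of Hochbaum and Shmoys [14] shows that $P+1$ customers determine the optimal $P$-supplier radius within a factor of 3. This corresponds to scenarios with one customer each. For general demands, the same disjoint-ball argument loses a factor $O(P)$. A loss linear in $P$ also arises when a random solution is replaced by a deterministic one with the same number of facilities [12].

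The minimax cost $P$-median problem was studied by Anthony et al. [2] and is now also known as socially fair clustering. Makarychev and Vakilian [16] approximate it within $O(\log|S|/\log\log|S|)$, matching the hardness result of [3], and within $O(1/\epsilon)$ using $(1+\epsilon)P$ facilities. These results start from a relaxation that contains every scenario. Our hypothesis involves only $k$ scenarios at a time, and our bounds do not depend on $|S|$. We know of no earlier bound of this kind that is sublinear in $P$.

Several of our tools are borrowed. The radii in Section 5.2 adapt those of [16,17], and the leave-one-out estimate is in the spirit of Clarkson [6]. Lemma 5 is the usual $\epsilon$-net argument [13] combined with the minimax theorem. Consolidating sites and then closing non-neighboring ones is due to Charikar et al. [4]. Inequality (4) and the deletion argument in Lemma 7 are from Chrobak, Kenyon, and Young [5]. The principle behind that lemma, that adding facilities gains little when removing them costs little, is also used in dynamic clustering [9,10]. The planted distribution in Lemma 1 resembles one used to prove the spread lemma [18].

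## 3. The *p*-SPMP

In this section, we state the main theorem and prove its lower bounds.

### 3.1. Notation

We use the following notation:

- $I$ = finite set of customers, indexed by $i$
- $J$ = finite set of potential sites
- $d$ = a metric on $I\cup J$, the same in every scenario
- $h_{is}\ge0$ = demand of customer $i$ in scenario $s$
- $P$ = number of facilities to open, $1\le P\le|J|$

For nonempty $X\subseteq J$, let $d(i,X)=\min_{x\in X}d(i,x)$ and
$$z_s(X)=\sum_{i\in I}h_{is}\,d(i,X).$$
A *solution* is a set of $P$ sites, and $z_s^*>0$ is the minimum of $z_s$ over solutions. We write $a^+=\max\{a,0\}$, and $w(R)=\sum_{v\in R}w(v)$ for a weight function $w$. All constants hidden by asymptotic notation are absolute.

### 3.2. The Accuracy of *k* Scenarios

Let $\Gamma(P,k,p)$ be the supremum of $p^*$ over all such instances with $P$ facilities and $p_k\le p$.

**Theorem 1.** *Let $P,k\ge1$ and $p\ge0$. If $k\le P$, then $\Gamma(P,k,p)=\infty$. If $k>P$, then*
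$$c\left(1+p+p\sqrt{\frac{P}{\ln k}}\right)\ \le\ \Gamma(P,k,p)\ \le\ C\left(1+p+p\sqrt{\frac{P}{\ln k}}\right),\tag{1}$$
*where $c,C>0$ are absolute constants.*

Solving (1) for $k$ gives the size of a certificate for an instance that is infeasible by a margin.

**Corollary 1.** *Let $p\ge1$ and $\alpha\ge4C$. If an instance has no $\alpha p$-robust solution, then some set of at most $\max\{P+1,\lceil e^{4C^2P/\alpha^2}\rceil\}$ scenarios has no $p$-robust solution. In the worst case, more than $\max\{P,e^{c^2P/\alpha^2}\}$ scenarios are needed.*

The theorem also covers the minimax cost objective of [2,16].

**Corollary 2.** *Let $\zeta_k=\max_{1\le|S'|\le k}\min_X\max_{s\in S'}z_s(X)$, where $S'\subseteq S$ and $X$ ranges over solutions. For $k>P$, we have $\min_X\max_{s\in S}z_s(X)=O\big(1+\sqrt{P/\ln k}\big)\,\zeta_k$, and this factor is best possible up to a constant.*

*Proof.* It suffices to bound the minimax cost whenever $\zeta_k\le1$, since all demands can be scaled together. Add a customer at the same large distance $D$ from every other point, with demand $(1-z_s^*)/D$ in scenario $s$. Every scenario now has optimal cost 1, and $p_k\le1$, so Theorem 1 applies. Tightness follows from Proposition 3 below with $p=1$, where every $z_s^*$ equals 1. □

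### 3.3. Lower Bounds

**Proposition 1.** *If $k\le P$, then $\Gamma(P,k,p)=\infty$. For every $k$, $\Gamma(P,k,p)\ge p$.*

*Proof.* Let $I=J=S=\{1,\dots,P+1\}$, with distances measured on the line. Scenario $s$ has demand $M\ge1$ at $s$ and demand 1 elsewhere. A solution closes one site and pays the demand there, so $z_s^*=1$ and $p^*=M-1$. Any $P$ scenarios share an optimal solution. Let $M\to\infty$ for the first claim, and take $M=1+p$ for the second. □

**Proposition 2.** *For every $k$, $\Gamma(P,k,p)\ge2$.*

*Proof.* First let $P=1$. Take $k+1$ customers and $k+1$ separate sites. Customer $i$ is at distance 3 from site $i$ and at distance 1 from the other sites. Any two customers, and any two sites, are at distance 2. Scenario $i$ has unit demand at customer $i$ only. Then $p_k=0$ and $p^*=2$.

For $P>1$, add $P-1$ points at distance 3 from all other points. Each is a site and has unit demand in every scenario. A solution that omits one of them costs at least 4, so again $p_k=0$ and $p^*=2$. □

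This example also explains why we fix the metric. Let $P=1$ and take a single customer. In scenario $s$, put site $s$ at distance $M$ and the other $k$ sites at distance 1. Then $p_k=0$, while $p^*=M-1$ is unbounded.

The square-root term already occurs for equally spaced points on a line.

**Proposition 3.** *Let $k\ge2$ and $B=\lceil\ln k\rceil\le P/16$. There is an instance on the line with $p_k\le p$ and $p^*\ge\frac p8\sqrt{P/B}$.*

*Proof.* Let $t=\lfloor\sqrt{PB}/4\rfloor$, so that $\sqrt{PB}/8\le t\le P/16$, and let $I=J=\{1,\dots,P+t\}$. There is one scenario for each $t$-subset $A$. It has demand $1/t+p/B$ on $A$ and demand $1/t$ elsewhere.

A solution closes a $t$-set $T$. Its cost in scenario $A$ is at least $1+p|T\cap A|/B$, with equality if $T$ consists of even points. The number $N$ of even points is at least $P/2\ge2t$, so $z_A^*=1$. Taking $A=T$ shows that $p^*\ge pt/B$.

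Now choose $T$ uniformly among the $t$-sets of even points. For each $A$,
$$\Pr(|T\cap A|\ge B)\le\binom tB\Big(\frac tN\Big)^B\le\Big(\frac{et^2}{NB}\Big)^B\le\Big(\frac e8\Big)^B<\frac1k .$$
Hence any $k$ scenarios have a common $p$-robust solution. □

If $\lceil\ln k\rceil>P/16$, the square root in (1) is bounded. Propositions 1–3 therefore prove all the lower bounds in Theorem 1.

## 4. A Selection Problem

In Proposition 3, the only decision is which $t$ sites to close. This section solves an abstract version of that decision. We are given a random set that is cheap in each scenario with high probability, and we want one fixed set that is fairly cheap in all scenarios.

The first step finds a set whose cost per element is small. The idea is to reveal a noisy sample of the random set and examine the resulting conditional probabilities.

**Lemma 1.** *Let $T$ be a random $t$-subset of a $u$-element set $U$. Let $w_s:U\to[0,1]$ satisfy $\Pr(w_s(T)>1)\le\delta$ for all $s\in S$. Let $\alpha\ge64$, $b\ge1$, and $\lambda=\max\{1,64u/(\alpha t)\}$. Suppose that*
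$$t\ge40\,b\ln\alpha\qquad\text{and}\qquad\delta t\le\lambda^{-35b(1+\ln\lambda)} .$$
*Then some nonempty $R\subseteq U$ satisfies $w_s(R)\le\min\{\alpha,|R|/b\}$ for all $s$.*

*Proof.* Suppose not, and put $\tau=2/\alpha\le1/32$. Call $x\in[0,1]^U$ *admissible* if $\sum_vw_s(v)x_v\le2$ for all $s$.

Let $x$ be admissible and $\xi\ge\tau$. The set $R=\{v:x_v\ge\xi\}$ has $w_s(R)\le2/\xi\le\alpha$ for all $s$. By our supposition, $|R|\le2b/\xi$. Integrating over $\xi$ gives
$$\sum_{v:\ \tau\le x_v\le\xi}x_v\ \le\ 2b\big(1+\ln(\xi/\tau)\big)\qquad(\xi\ge\tau).\tag{2}$$
We will construct admissible vectors that violate (2).

Let $\lambda'=\min\{\lambda,1/\tau\}$. Define $\omega$ by $\omega t=17b(1+\ln\lambda')$, and let $M=2\omega t$. Since $1+\ln(1/\tau)\le\frac54\ln\alpha$, we have $\omega\le1$. Also $M+1\le35b(1+\ln\lambda)$.

Given $T$, form a random set $\mathbf Z\subseteq U$ by including elements independently, with odds $\omega$ for elements of $T$ and odds $\omega/\lambda$ for the others. (Odds $\omega$ means probability $\omega/(1+\omega)$.) Let $N=|T\cap\mathbf Z|$, and define
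$$x_v(Z)=\Pr(v\in T,\ N\le M+1\mid\mathbf Z=Z),\qquad y_v(Z)=\Pr(v\in T,\ N\le M\mid\mathbf Z=Z).$$

Because $|T|$ is constant, conditioning on $\mathbf Z=Z$ multiplies the law of $T$ by $\lambda^{|T\cap Z|}/\mathbb E\lambda^{|T\cap Z|}$. The denominator is at least 1. Therefore
$$\sum_vw_s(v)x_v(Z)\le1+t\,\lambda^{M+1}\delta\le2,$$
so $x(Z)$ and $y(Z)\le x(Z)$ are admissible. For $v\notin Z$ we also have
$$x_v(Z\cup\{v\})\le\lambda\,y_v(Z),\qquad \Pr(\mathbf Z=Z\cup\{v\})\,x_v(Z\cup\{v\})=\omega\Pr(\mathbf Z=Z)\,y_v(Z).\tag{3}$$
The inequality holds because adding $v$ multiplies the numerator of the conditional probability by $\lambda$ and does not decrease the denominator. The equality restates the odds of including an element of $T$.

With $\pi=\omega/(1+\omega)\ge\omega/2$, Markov's inequality gives
$$\mathbb E\sum_{v\in\mathbf Z}x_v(\mathbf Z)=t\pi\Pr\big(\mathrm{Bin}(t-1,\pi)\le M\big)\ge\omega t/4 .$$
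We split this expectation into three parts.

- Terms with $x_v<\tau$ contribute at most $\tau\,\mathbb E|\mathbf Z|\le\tau\omega t+\tau\omega u/\lambda\le\omega t/16$.
- By (3), terms with $x_v>\lambda\tau$ contribute at most $\omega\,\mathbb E\sum_{v:\,y_v(\mathbf Z)\ge\tau}y_v(\mathbf Z)$. By (2), this is at most $2\omega b(1+\ln(1/\tau))\le\omega t/16$.
- The remaining terms have $\tau\le x_v\le\lambda'\tau$. By (2), they contribute at most $2b(1+\ln\lambda')<\omega t/8$.

The total is less than $\omega t/4$, a contradiction. □

We now apply Lemma 1 repeatedly. Thinning the ground set before each application weakens the requirement on $\delta$, which will matter when $k$ is close to $P$. Put $C_0=10^5$.

**Proposition 4.** *Let $|U|\le n$, and let $t\ge1$ be an integer. Let $T$ be a random subset of $U$ such that $|T|\ge t$ always and $\Pr(v\in T)\le1/24$ for all $v$. Let $w_s:U\to[0,1]$ satisfy $\Pr(w_s(T)>1)\le\delta$ for all $s$. If $\alpha\ge C_0$ and*
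$$\delta t\le\frac{\alpha}{C_0\ln\alpha}\,e^{-C_0n/\alpha^2},$$
*then some $R\subseteq U$ with $|R|=3t$ satisfies $w_s(R)\le4\alpha$ for all $s$.*

*Proof.* The hypotheses imply $|U|\ge24t$. If $t<\alpha$, any $3t$ elements will do. So assume $b=t/\alpha\ge1$.

We claim that for every $R_0$ with $|R_0|<3t$ there is a nonempty $R_1\subseteq U\setminus R_0$ with $w_s(R_1)\le\min\{\alpha,|R_1|/b\}$ for all $s$. Given the claim, add such batches until there are at least $3t$ elements, and discard any surplus. The batches before the last have total weight at most $3t/b=3\alpha$, and the last has weight at most $\alpha$.

To prove the claim, let $t'=\lceil40b\ln\alpha\rceil\le41b\ln\alpha$ and $q=4t'/t<1$. Form $U'$ by keeping each element of $U\setminus R_0$ with probability $q$, independently of each other and of $T$. Then:

- $\Pr(|T\cap R_0|>t/2)\le1/4$, by Markov's inequality.
- Given any $T$ with $|T\setminus R_0|\ge t/2$, the variable $|T\cap U'|$ is binomial with mean at least $2t'\ge32$. By Chebyshev's inequality, it is below $t'$ with probability at most $1/8$.
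- $\Pr(|U'|>8qn)\le1/8$, by Markov's inequality.

We can therefore fix $U'$ with $|U'|\le32nt'/t$ and $\Pr(|T\cap U'|\ge t')\ge1/2$. Condition on the latter event, and let $T'$ be a $t'$-subset of $T\cap U'$. Then $\Pr(w_s(T')>1)\le2\delta$.

For $U'$ and $T'$, the parameter of Lemma 1 satisfies $\lambda\le\max\{1,2048n/(\alpha^2b)\}$. The quantity $(1+\ln\lambda)\ln\lambda$ vanishes at $\lambda=1$ and never exceeds $\lambda$, so
$$35b(1+\ln\lambda)\ln\lambda\le C_0n/\alpha^2.$$
Finally, $2\delta t'\le82\,\delta t(\ln\alpha)/\alpha\le e^{-C_0n/\alpha^2}$. Lemma 1 now supplies $R_1$. □

## 5. The Upper Bound

In this section, we prove the upper bound in (1). We first find a good set with somewhat more than $P$ sites. We then show that an additional facility has limited value in every scenario. Finally, we use Proposition 4 to close the surplus sites.

Fix an instance with $k>P$ and $p_k\le p$. We may assume $p>0$, since the case $p=0$ follows by taking a limit. Scale the demands in each scenario so that $z_s^*=1$. A solution $X$ *satisfies* $s$ if $z_s(X)\le1+p$. For $V\subseteq J$, write $z(V)=\max_sz_s(V)$, and call $|V|-P$ the *excess* of $V$. If $|V|\le P$, then $p^*\le z(V)$, because adding sites cannot increase cost.

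### 5.1. Opening and Closing Facilities

We use two standard constructions. The *projection* $X'$ of $X$ onto $V$ replaces each point of $X$ by a nearest point of $V$, with ties broken in a fixed way. By the triangle inequality, every point $i$ of the metric space satisfies
$$d(i,X')\le2d(i,X)+d(i,V).\tag{4}$$

Given radii $r:V\to[0,\infty)$ and $K>0$, scan $V$ in order of increasing radius, and select $v$ if all previously selected points are farther than $Kr(v)$ from it. We call the result a *$K$-net* of $V$ for $r$. Distinct net points satisfy $d(u,v)>K\max\{r(u),r(v)\}$. Every $v\in V$ has a net point $u$ with $d(v,u)\le Kr(v)$ and $r(u)\le r(v)$.

The effects of both opening and closing a site are controlled by the function
$$g_s(v,r)=\sum_{i\in I}h_{is}\big(r-2d(i,v)\big)^+ ,$$
which is continuous, convex, and nondecreasing in $r$, and vanishes at $r=0$. We say that a set $A\subseteq J$ with radii $r(v)\ge0$ is *missed* by $X$ if $d(u,v)\ge r(u)+r(v)$ for distinct $u,v\in A$, and $d(v,X)\ge r(v)$ for all $v\in A$.

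**Lemma 2.** *(a) If $(A,r)$ is missed by $X$, then*
$$z_s(X)-z_s(X\cup A)\ge\sum_{v\in A}g_s(v,r(v)).$$
*(b) If $d(v,Y)\le Kr(v)$ for all $v\in V\setminus Y$, then*
$$z_s(Y)\le(1+2K)\,z_s(V)+K\sum_{v\in V\setminus Y}g_s(v,r(v)).$$

*Proof.* (a) A customer $i$ has $d(i,v)<r(v)/2$ for at most one $v\in A$. Opening that site shortens its distance by at least $d(i,X)-d(i,v)\ge r(v)-2d(i,v)$.

(b) Let $v$ be a point of $V$ nearest to $i$. If $v\in Y$, then $d(i,Y)\le d(i,v)$. Otherwise,
$$d(i,Y)\le d(i,v)+Kr(v)\le(1+2K)d(i,v)+K\big(r(v)-2d(i,v)\big)^+.$$
Multiply by $h_{is}$ and sum. □

**Definition 2.** *A pair $(\theta,\eta)$ with $\theta\ge0$ and $\eta>0$ is* valid *if*
$$\sum_{v\in A}\big(g_s(v,r(v))-\theta\big)^+\le\eta$$
*whenever $(A,r)$ is missed by a solution that satisfies $s$.*

By Lemma 2(a), the pair $(0,1+p)$ is valid. In Section 5.4 we will find a valid pair with $\eta=p$.

### 5.2. Radii and Extra Facilities

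Fix a valid pair and write $\hat g_s=(g_s-\theta)^+$. For a list $\sigma$ of scenarios, with repetition allowed, define
$$r_\sigma(v)=\max\Big\{r:\ \sum_{s\in\sigma}\hat g_s(v,r)\le\eta\ \text{ and }\ \max_{s\in S}\hat g_s(v,r)\le\eta\Big\}.$$
Let $\Delta(v)$ be the radius for the empty list, so that $r_\sigma\le\Delta$.

For each site $v$, choose a scenario $s$ with $\hat g_s(v,\Delta(v))=\eta$ and call it the *forcing scenario* of $v$. By convexity, $\hat g_s(v,r)>\eta$ for $r>\Delta(v)$. Validity then shows that every solution $X$ satisfying this scenario has $d(v,X)\le\Delta(v)$.

**Lemma 3.** *(a) $r_\sigma(u)\le r_\sigma(v)+2d(u,v)$ for all sites $u,v$.*

*(b) Let $\sigma_j$ be the list $s_0,\dots,s_m$ with entry $j$ removed. Then $\sum_{j=0}^m\hat g_{s_j}(v,r_{\sigma_j}(v))\le2\eta$ for every site $v$.*

*(c) Let $\sigma$ have length $m\le P$. If $d(u,v)>r_\sigma(u)+r_\sigma(v)$ for all distinct $u,v\in A\subseteq J$, then $|A|\le P+2m$.*

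*Proof.* Part (a) follows from $g_s(v,r)\le g_s(u,r+2d(u,v))$.

For (b), choose $j$ with $r_{\sigma_j}(v)$ largest, and increase all the radii to this value. Term $j$ is then at most $\eta$, and the other terms sum to at most $\eta$.

For (c), the closed balls of radius $r_\sigma(v)$ about the points of $A$ are disjoint, so a solution meets at most $P$ of them. Let $A_1=\{v\in A:r_\sigma(v)=\Delta(v)\}$. Then $|A_1|\le P$, since any $P+1$ forcing scenarios can be satisfied together.

Choose $X$ satisfying $\sigma$ and the forcing scenarios of $\min\{|A_1|,P-m\}$ points of $A_1$. It fails to meet at most $m$ balls centered in $A_1$. Each $v\in A\setminus A_1$ has $\sum_{s\in\sigma}\hat g_s(v,r_\sigma(v))=\eta$. Summing the validity inequality over $\sigma$ shows that $X$ fails to meet at most $m$ of these balls as well. Hence $|A|\le P+2m$. □

Part (b) says that radii computed from a sample work well for a new scenario from the same distribution. The next lemma turns this into one set of radii that works for all scenarios.

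**Lemma 4.** *For each $s$, let $\Phi_s(r)=\sum_{v\in J}\varphi_{sv}(r(v))$, where each $\varphi_{sv}$ is nonnegative and nondecreasing. Let $m\ge0$ and $\ell\ge1$ be integers with $m\ell\le P$. Suppose that every list $s_0,\dots,s_m$ satisfies*
$$\frac1{m+1}\sum_{j=0}^m\Phi_{s_j}(r_{\sigma_j})\le a.$$
*Then there are radii $r\le\Delta$ such that $\Phi_s(r)\le2a$ for all $s$, and every 2-net $Y$ for $r$ satisfies $(1-2^{-\ell})|Y|\le P+2m\ell$.*

*Proof.* If $s_0,\dots,s_m$ are drawn independently from any distribution on $S$, symmetry gives $\mathbb E\,\Phi_{s_0}(r_{\sigma_0})\le a$. By the minimax theorem, there is a random list $\sigma$ of length $m$ with $\mathbb E\,\Phi_s(r_\sigma)\le a$ for every $s$.

Let $r(v)$ be a median of $r_\sigma(v)$. Then $\varphi_{sv}(r(v))\le2\,\mathbb E\,\varphi_{sv}(r_\sigma(v))$, so $\Phi_s(r)\le2a$.

Concatenate $\ell$ independent copies of $\sigma$ to form $\sigma'$. Each $v\in Y$ has $r_{\sigma'}(v)\le r(v)$ with probability at least $1-2^{-\ell}$. By Lemma 3(c), at most $P+2m\ell$ points of $Y$ can have this property at once. □

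**Proposition 5.** *Suppose that for every set of at most $P+1$ scenarios there is a set $X$ of $P$ sites with $z_s(X)\le1+p$ in each of them. Then for $0<\epsilon\le1$ there is a set $V\subseteq J$ with*
$$|V|\le(1+\epsilon)P\qquad\text{and}\qquad z(V)=O\big((1+p)\log(2/\epsilon)/\epsilon\big).$$

*Proof.* The claim is trivial if all demands vanish. Otherwise use the pair $(0,1+p)$. For this pair, Lemmas 3 and 4 need only the stated hypothesis, and not the normalization $z_s^*=1$.

Let $\ell=\lceil\log_2(4/\epsilon)\rceil$ and $m=\lfloor\epsilon P/(4\ell)\rfloor$. Let $v(i)$ be a site nearest to $i$, and put $\Phi_s(r)=\sum_ih_{is}\,r(v(i))$.

Given $s_0,\dots,s_m$, choose $X$ satisfying all of them. If $x$ is a point of $X$ nearest to $i$, then $d(v(i),x)\le2d(i,x)$. By Lemma 3(a),
$$r_\sigma(v(i))\le r_\sigma(x)+4d(i,x)\le\big(r_\sigma(x)-2d(i,x)\big)^++6d(i,x).$$
Hence $\Phi_s(r_\sigma)\le6z_s(X)+\sum_{x\in X}g_s(x,r_\sigma(x))$. By Lemma 3(b), Lemma 4 applies with $a=(1+p)(6+2P/(m+1))$.

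Let $V$ be a 2-net of $J$ for the resulting radii. Then
$$|V|\le\frac{(1+\epsilon/2)P}{1-\epsilon/4}\le(1+\epsilon)P,\qquad z_s(V)\le z_s(J)+2\Phi_s(r)\le1+p+4a .$$
Since $P/(m+1)\le4\ell/\epsilon$, the result follows. □

### 5.3. Reduction to the Selection Problem

Joint feasibility of small sets of scenarios yields a random solution that is usually feasible for each one.

**Lemma 5.** *Let $\mathcal Y_s$, $s\in S$, be subsets of a finite set $\mathcal Y$, and suppose that any $\kappa$ or fewer of them intersect, where $\kappa\ge1$. Then there is a random $Y\in\mathcal Y$ with $\Pr(Y\in\mathcal Y_s)\ge1-(\ln|\mathcal Y|)/\kappa$ for every $s$.*

*Proof.* Put $\delta=(\ln|\mathcal Y|)/\kappa$, and assume $\delta<1$. If the claim fails, the minimax theorem gives a distribution on $S$ under which each fixed $Y$ lies in $\mathcal Y_s$ with probability less than $1-\delta$. Draw $\kappa$ scenarios independently from it. The intersection of their sets has expected size less than $|\mathcal Y|(1-\delta)^\kappa\le1$, a contradiction. □

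For $U\subseteq J$ with $|U|\ge2$ and $v\in U$, let $\rho_v=d(v,U\setminus\{v\})$. We say that a solution $X$ *avoids* $T\subseteq U$ if $d(v,X)\ge\rho_v/4$ for all $v\in T$. In that case $T$, with radii $\rho_v/20$, is missed by $X$.

**Lemma 6.** *Let $V\subseteq J$ with $|V|\ge P$, and let $S_0\subseteq S$ with $|S_0|<k$. Suppose that*
$$\frac{\ln\binom{|V|}P}{k-|S_0|}\le\delta\le\frac1{48}.$$
*Then there is a set $U\subseteq V$ with $z(U)=O(z(V)+1+p)$ such that, if $|U|>P$, some random $T\subseteq U$ has the following properties:*

1. *$|T|\ge|U|-P$ always, and $\Pr(v\in T)\le1/24$ for all $v\in U$.*
2. *$T$ is always avoided by some solution satisfying $S_0$.*
3. *For each $s$, with probability at least $1-\delta$, $T$ is avoided by some solution satisfying $s$.*

*Proof.* Let $\mathcal Y$ consist of the $P$-subsets of $V$ that contain the projection of a solution satisfying $S_0$. Define $\mathcal Y_s$ in the same way using $S_0\cup\{s\}$. Let $Y$ be given by Lemma 5 with $\kappa=k-|S_0|$.

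Let $r(v)$ be the least number with $\Pr(d(v,Y)\le r(v))\ge23/24$, and let $U$ be a 2-net of $V$ for $r$. Write $v(i)$ for a point of $V$ nearest to $i$.

If $Y$ contains the projection of $X$, then (4) gives $d(v,Y)\le2d(v,X)$ for $v\in V$. So whenever $Y\in\mathcal Y_s$,
$$\sum_ih_{is}\,d(v(i),Y)\le2z_s(V)+2(1+p).$$
For each $v$, the events $Y\in\mathcal Y_s$ and $d(v,Y)\ge r(v)$ hold together with probability at least $1/48$. Therefore $\sum_ih_{is}r(v(i))\le96(z(V)+1+p)$. The bound on $z(U)$ follows from $d(i,U)\le d(i,V)+2r(v(i))$.

If $|U|>P$, let $T=\{v\in U:d(v,Y)\ge\rho_v/2\}$. The open balls of radius $\rho_v/2$ are disjoint, so $|T|\ge|U|-P$. Since $\rho_v>2r(v)$, we have $\Pr(v\in T)\le1/24$. Properties 2 and 3 follow from $d(v,Y)\le2d(v,X)$. □

To close sites of $U$, we must keep their neighbors open. Join each point of $U$ to one nearest other point. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable. Thus any $R\subseteq U$ of size $3j$ contains a set $R'$ of size $j$ whose chosen neighbors all lie outside $R'$. Lemma 2(b) with $K=20$ gives
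$$z_s(U\setminus R')\le41\,z_s(U)+20\sum_{v\in R}g_s(v,\rho_v/20)\qquad\text{for all }s.\tag{5}$$

### 5.4. The Value of an Additional Facility

The next lemma is the one place where we use the fact that regret is measured against the optimum of each scenario. It is the reason the square root in (1) multiplies $p$ rather than $1+p$.

**Lemma 7.** *Either $p^*=O(1+p)$, or there are a set $U_0\subseteq J$ of excess $t_0\in[1,P]$ and a valid pair $(\theta,p)$ such that $z(U_0)=O(1+p)$ and $\theta t_0=O(1+p)$.*

*Proof.* Take $V$ from Proposition 5 with $\epsilon=1/1000$. If $|V|\le P$, we are done. Otherwise $\ln\binom{|V|}P\le(P/1000)\ln(1001e)<P/48$, so Lemma 6 applies with $S_0=\emptyset$ and $\delta=1/48$. Call the resulting set $U_0$. Then $z(U_0)=O(1+p)$, and we are done unless its excess $t_0$ is positive.

We first show that each scenario $s$, taken alone, can be served cheaply by $P-t_0$ sites. Let $y_v$ be the probability that $v\in T$ and that $T$ is avoided by a solution satisfying $s$. Then
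$$y_v\le\frac1{24},\qquad\sum_vy_v\ge\frac{t_0}2,\qquad\sum_vy_v\,g_s(v,\rho_v/20)\le1+p,$$
where the last inequality holds because $(0,1+p)$ is valid. The points with $g_s(v,\rho_v/20)\le4(1+p)/t_0$ therefore have total $y$-value at least $t_0/4$, so there are at least $6t_0$ of them. Applying (5) to $6t_0$ such points gives a set $O_s$ of $P-t_0$ sites with
$$z_s(O_s)\le\beta:=41z(U_0)+480(1+p).$$

Put $\theta=2\beta/t_0$. We claim that every $Y\subseteq J$ with $|Y|>P$ contains a site whose deletion raises $z_s$ by at most $\theta$. Let $O'$ be the projection of $O_s$ onto $Y$, and assign each customer to one nearest site of $Y$. Deleting a site $y\notin O'$ affects only the customers assigned to it, and they can still use $O'$. Hence, by (4),
$$\sum_{y\in Y\setminus O'}\big(z_s(Y\setminus\{y\})-z_s(Y)\big)\le z_s(O')-z_s(Y)\le2\beta .$$
The sum has more than $t_0$ terms, which proves the claim.

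Now let $(A,r)$ be missed by a solution $X$ satisfying $s$. Discard from $A$ the points with $g_s(v,r(v))\le\theta$. At most $|A|$ deletions turn $X\cup A$ into a solution. By the claim and Lemma 2(a),
$$1=z_s^*\le z_s(X\cup A)+\theta|A|\le1+p-\sum_{v\in A}\big(g_s(v,r(v))-\theta\big).$$
Thus $(\theta,p)$ is valid. □

### 5.5. Removing the Excess

Assume that the second alternative of Lemma 7 holds. From now on, $\hat g_s$, $\Delta$, and the forcing scenarios refer to the pair $(\theta,p)$. Call $v\in V$ *crowded* in $V$ if another point of $V$ lies within distance $2\Delta(v)$ of it.

We give two ways to reduce the excess. The first loses more than we can afford if used alone, but it prepares the instance for the second.

**Lemma 8.** *Let $V\subseteq U_0$ have excess $t\ge1$ and $n$ crowded points.*

*(a) $p^*=O(z(V)+1+p+pt)$.*

*(b) Let $\ell=\lceil\log_2(4P)\rceil$, and let $m\ge1$ be an integer with $m\ell\le P$. Then some $V'\subseteq V$ has excess between $0$ and $2m\ell$, and $z(V')=O(z(V)+1+p+pn/m)$.*

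*Proof.* Given radii $r\le\Delta$, take a 2-net of $V$ for $r$. If it has fewer than $P$ points, enlarge it within $V$ to $P$ points. Call the result $Y$. The set $V\setminus Y$ has at most $t\le t_0$ points, all of them crowded. By Lemma 2(b),
$$z_s(Y)\le5z(V)+2\theta t_0+2\sum_{v\in V\setminus Y}\hat g_s(v,r(v)).\tag{6}$$

For (a), take $r=\Delta$. Lemma 3(c) gives $|Y|=P$, and each term of the sum is at most $p$.

For (b), let $\Phi_s(r)$ be the sum of $\hat g_s(v,r(v))$ over the crowded points of $V$. By Lemma 3(b), Lemma 4 applies with $a=2pn/m$. For the resulting radii, the sum in (6) is at most $4pn/m$. Moreover, $|Y|\le P+2m\ell+2^{-\ell}|Y|<P+2m\ell+1$, since $|Y|\le2P$. Take $V'=Y$. □

**Lemma 9.** *Let $V\subseteq U_0$ have excess $t\ge1$ and $n$ crowded points, and let*
$$\delta=\frac{\ln\binom{|V|}P}{k-\min\{P,\ |V|-n/2\}} .$$
*Suppose that $\alpha\ge C_0$ and*
$$\delta\le\frac1{48},\qquad\delta t\le\frac\alpha{C_0\ln\alpha}\,e^{-2C_0P/\alpha^2}.\tag{7}$$
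*Then $p^*=O(z(V)+1+p+p\alpha)$.*

*Proof.* Let $F$ be a 4-net of $V$ for $\Delta$. By Lemma 3(c), $|F|\le P$. The closed balls of radius $2\Delta(u)$ about the points $u\in F$ are disjoint. At least $|F|-(|V|-n)$ of their centers are crowded, and each such ball contains two points of $V$. Thus $2|F|-(|V|-n)\le|V|$, so that also $|F|\le|V|-n/2$.

Let $S_0$ consist of the forcing scenarios of $F$. By the net property, a solution satisfying $S_0$ lies within $5\Delta(v)$ of every $v\in V$. Apply Lemma 6 to obtain $U$ and $T$. We may assume that $U$ has excess $t_1\ge1$, and clearly $t_1\le t\le t_0$.

Let $U^+$ be the set of points that lie in $T$ with positive probability, and define
$$w_s(v)=\hat g_s(v,\rho_v/20)/p\qquad(v\in U^+).$$
Property 2 of Lemma 6 gives $\rho_v/4\le5\Delta(v)$ for $v\in U^+$, so $w_s(v)\le1$. Property 3 and validity give $\Pr(w_s(T)>1)\le\delta$.

Since $|U^+|\le2P$, Proposition 4 yields a set $R$ of $3t_1$ points with $w_s(R)\le4\alpha$ for all $s$. By (5), closing $t_1$ suitable points of $R$ leaves a solution whose cost in every scenario is at most $41z(U)+20(3\theta t_0+4p\alpha)$. □

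*Proof of the upper bound in Theorem 1.* If $P$ is below any fixed constant, Lemma 8(a) applied to $U_0$ gives $p^*=O(1+p)$. We may therefore assume that $P$ is large.

If $k<P^3$, replace $k$ by $P+1$. This preserves the hypothesis and changes the desired bound by a factor of at most $\sqrt3$. It remains to treat $k\ge P^3$ and $k=P+1$. Let
$$\alpha=C_0\sqrt{P/\min\{P,\ln k\}}=O\big(1+\sqrt{P/\ln k}\big).$$
Then $\alpha\ge C_0$ and $e^{-2C_0P/\alpha^2}\ge k^{-1/10}$.

*Case 1: $k\ge P^3$.* Apply Lemma 9 to $V=U_0$. Here $\delta\le2P/(k-P)\le4P/k$ and $\delta t\le4P^2/k\le4k^{-1/3}$. So (7) holds for large $P$, and $p^*=O(1+p+p\alpha)$.

*Case 2: $k=P+1$.* Apply Lemma 8(b) to $U_0$ with $m=\lceil P^{0.55}\rceil$. This gives a set $V_1$ of excess $t\le P^{0.56}$ with $z(V_1)=O(1+pP^{0.45})$. Since $P^{0.46}=O(\alpha)$, we are done if $t=0$. Otherwise let $n$ be the number of crowded points of $V_1$.

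If $n\le P^{0.9}$, apply Lemma 8(b) to $V_1$ with $m=\lceil P^{0.45}\rceil$. The new set has excess at most $P^{0.46}$ and cost $O(1+pP^{0.45})$. If its excess is positive, apply Lemma 8(a). In either event, $p^*=O(1+pP^{0.46})=O(1+p\alpha)$.

If $n>P^{0.9}$, apply Lemma 9 to $V_1$. The denominator of $\delta$ is at least $n/2-t\ge P^{0.9}/3$, and the numerator is at most $t\ln(2P)$. For large $P$, this gives $\delta\le P^{-0.33}$ and $\delta t\le P^{0.23}$, while the bound on $\delta t$ in (7) is at least $P^{0.39}$. Hence $p^*=O(1+p+p\alpha)$, completing the proof. □

## 6. The *p*-SUFLP

In the $p$-SUFLP, site $j$ has a scenario-independent fixed cost $f(j)\ge0$. Any nonempty $X\subseteq J$ is a solution, with cost $f(X)+z_s(X)$ in scenario $s$. In this section, $z_s^*>0$, $p_k$, and $p^*$ refer to this total cost. The metric is still the same in all scenarios.

There is no hard limit on the number of facilities, so Proposition 5 suggests that the square root should disappear. The remaining difficulty is that the sites it opens may be expensive.

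**Theorem 2.** *Let $p\ge0$, and let $s_0$ be a scenario with the smallest optimal cost. Let $P$ be the largest size of a solution with regret at most $p$ in $s_0$. If $p_{12P+1}\le p$, then $p^*=O(1+p)$. The hypothesis $p_P\le p$ does not in general imply any bound in terms of $P$ and $p$.*

*Proof.* Put $B=(1+p)z_{s_0}^*$, and let $\mathcal X$ be the set of solutions with regret at most $p$ in $s_0$. Every $X\in\mathcal X$ has $|X|\le P$ and $f(X)\le B$. Any $12P$ scenarios have a $p$-robust solution in $\mathcal X$. Apply Proposition 5 with $\epsilon=1$ to the demands $h_{is}/z_s^*$. It gives a set $V$ with $|V|\le2P$ and $z_s(V)=O(1+p)z_s^*$ for all $s$.

We next round each $X\in\mathcal X$ to a member of a small family. Assign each site of $X$ to a nearest point of $V$. If $v$ receives any sites, let $x_v$ be the closest of them and put $a_v=\lfloor Pf(x_v)/B\rfloor+1$. Otherwise put $a_v=0$. Then $\sum_va_v\le2P$.

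For each $v$ with $a_v>0$, open the site nearest to $v$ among those with fixed cost at most $a_vB/P$, breaking ties in a fixed way. The resulting set $Y$ has $f(Y)\le2B$. It depends only on the vector $a$, so there are at most $\binom{4P}{2P}\le2^{4P}$ possible sets $Y$. If $u\in V$ and its nearest site $x\in X$ is assigned to $v$, then
$$d(u,Y)\le d(u,x)+d(x,v)+d(v,x_v)\le3d(u,X).$$

By Lemma 5 with $\kappa=12P$, there is a random such $Y$ with the following property: for each $s$, with probability at least $3/4$, it is the rounding of a solution with regret at most $p$ in $s$. Let $r(v)$ be a median of $d(v,Y)$, and let $v(i)$ be a point of $V$ nearest to $i$. As in Lemma 6,
$$\sum_ih_{is}\,r(v(i))\le12\big(z_s(V)+(1+p)z_s^*\big).$$

Take a 2-net of $V$ for $r$, and open the cheapest site in the closed ball of radius $r(u)$ about each net point $u$. These balls are disjoint, and $Y$ meets each with probability at least $1/2$. The fixed cost is therefore at most $2\,\mathbb Ef(Y)\le4B\le4(1+p)z_s^*$. Customer $i$ travels at most $d(i,V)+3r(v(i))$. This proves $p^*=O(1+p)$.

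For the last statement, take $N>P$ sites with unit fixed costs and pairwise distance $N$. Scenario $s$ has unit demand at site $s$ only, so $z_s^*=1$. With $p=P-1$, the largest solution with regret at most $p$ in a given scenario has $P$ sites, and $p_P\le p$. However, $p^*=N-1$, which is unbounded. □

## 7. Conclusions

We have determined, up to constant factors, how well small sets of scenarios certify the infeasibility of $p$-robust $P$-median problems with a fixed metric and uncertain demands. Sets of $P$ scenarios may reveal nothing. For $k>P$, feasibility of all $k$-scenario subproblems guarantees regret $O(1+p+p\sqrt{P/\ln k})$, and no better order is possible. The square root comes from the hard limit on the number of facilities. It disappears when a constant fraction of extra facilities is allowed, and linearly many scenarios give a constant factor in the fixed-charge model.

Our constants are large, so the results describe growth rates rather than numerical guarantees at the small values of $p$ tested in [19]. One direction for further work is to find the exact value of $\Gamma(P,P+1,0)$, which lies between 2 and an absolute constant. Another is to find near-best certificates efficiently, so that they could supply lower bounds to the minimax regret heuristic of [19].
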